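# Algorithmic Regularization in Layer-by-Layer Training: Balanced Neurons and Normal Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a deep ReLU network conserves, at every neuron, the difference between the squared norms of the incoming and outgoing weights. We ask what remains of this law when the layers are split into $b$ blocks that are updated one at a time, in a prescribed order, with infinitesimal step size. We show that the *layers* stay balanced exactly when all blocks are updated equally often. The *neurons* stay balanced on every problem if and only if the order is a **Borel normal sequence** in base $b$. The same condition characterizes the orders that follow gradient flow. (If the output layer forms a block by itself, normality remains sufficient, and it is necessary once the steps of that block are deleted.) Thus cyclic and reshuffled sweeps through three or more layers fail, while the digits of Champernowne's number succeed. We also prove that under a normal order with step sizes $c/(t+1)$, bounded iterates accumulate only at stationary points. The positive results need no genericity assumption on the data or the initialization.

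## 1 Introduction

A deep ReLU network computes
$$f_\theta(x)=W^{(N)}\phi\big(W^{(N-1)}\cdots\phi(W^{(1)}x)\cdots\big),\qquad \phi(z)=\max\{z,0\}.$$
Scaling up the weights that enter a neuron, and scaling down those that leave it, does not change this function. Du, Hu and Lee (2018) showed that gradient flow controls this freedom. It conserves every *imbalance*
$$Q_l[i]=\|W^{(l)}[i,:]\|^2-\|W^{(l+1)}[:,i]\|^2, \tag{1}$$
and therefore also the sums $\|W^{(l)}\|_F^2-\|W^{(l+1)}\|_F^2$.

Gradient flow moves all layers at once. Networks are also trained one block of layers at a time, for instance to save memory (Luo et al., 2024). For a smooth objective the distinction disappears with the step size, provided all blocks are visited equally often.

At a kink it need not disappear. Consider $F(u,v)=\max\{4z,-3z\}$ with $z=\sqrt2u+v$. Update $u$ and $v$ alternately with step size $\eta$, using the slope $-3$ at $z=0$. At the start of successive sweeps, $z/\eta$ remains in $(-5,2]$ once it is there. A sweep lowers it by $5$ if it is positive and raises it by $2$ otherwise, and in both cases $u$ and $v$ are updated on opposite sides of the kink. Two sweeps in seven are of the first kind. So $u$ sees the average slope $-1$ and $v$ sees the average slope $2$, whatever $\eta$ is. Gradient flow rests on the line $z=0$, while the alternating method travels along it.

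The balancing law comes from a cancellation between the gradients of adjacent layers, and this example shows that two blocks can disagree about a slope indefinitely. This leads to our question:

<p align="center"><b>In which orders can the layers be updated without losing automatic balancing?</b></p>

We first show that balancing of whole layers is robust: it holds exactly when the blocks have equal frequencies. Balancing of neurons needs much more. Every finite *word* of blocks must occur as often as it would in a random sequence. If one word has the wrong frequency, the kinks of a small network can recognize that word and turn the bias into a drift of (1). Conversely, no network can exploit a normal order, however degenerate its kinks are.

We then turn to decreasing step sizes and obtain a convergence theorem for block-coordinate backpropagation in a deterministic order.

### 1.1 Related Work

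Balancedness was proved for linear networks by Arora et al. (2018) and for homogeneous networks by Du et al. (2018). Marcotte et al. (2023) study completeness of these laws. Kunin et al. (2021) describe how finite steps break them, and Yi and You (2026) classify the laws of gradient flow and of simultaneous finite steps. Over a fixed time horizon, the violation caused by simultaneous steps is $O(\eta)$. The violation found here does not vanish as $\eta\to0$.

It is classical that coordinate methods can fail on nonsmooth objectives. Guarantees for deterministic orders typically use a separable nonsmooth part (Tseng, 2001) or its proximal map (Latafat et al., 2019). Block subgradient methods are analyzed with independently sampled blocks (Dang and Lan, 2015; Zhao et al., 2022). The closest result on continuous limits is due to Josz and Lai (2023), who show that reshuffled coordinate descent follows gradient flow for $C^1$ objectives. We know of no earlier characterization of the admissible orders in the nonsmooth case. Section 3 uses the framework of Benaïm et al. (2005), Davis et al. (2020) and Bolte and Pauwels (2021).

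Normal sequences are those that finite automata cannot predict (Agafonov, 1968; Schnorr and Stimm, 1972). Chentsov (1967) found a related criterion for simulating Markov chains with deterministic numbers. These results suggest the form of our theorem. They do not imply it, because the weights of a network are an infinite memory. Our counting argument is in the spirit of the zero-entropy theorem for piecewise isometries (Buzzi, 2001), and Noetherian rings have been used to control tangencies under iteration by Seigal and Yakovenko (2014). The memory cell in our counterexample is a first-order sigma-delta modulator (see Daubechies and DeVore, 2003).

### 1.2 Paper Organization

Section 2 states the balancing theorems and derives the main one from two lemmas. Section 3 treats decreasing step sizes, and Section 4 lists open questions. The remaining proofs are in the appendix.

### 1.3 Notation

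We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. For a matrix $A$, the symbols $A[i,j]$, $A[i,:]$ and $A[:,j]$ denote an entry, a row and a column. Norms are Euclidean or Frobenius. Steps are indexed by $t$ and continuous time by $\tau$.

## 2 The Auto-Balancing Properties of Layer-by-Layer Training

### 2.1 Networks and Schedules

Fix a depth $N\ge2$ and a partition of $[N]$ into blocks $B_1,\dots,B_b$, with $b\ge2$. A *problem* consists of layer widths, a finite dataset, and a loss $\ell$ that is real analytic in its first argument. The squared, logistic and cross-entropy losses are examples. For $\theta=(W^{(1)},\dots,W^{(N)})\in\mathbb R^D$, put $L(\theta)=\sum_k\ell(f_\theta(x_k),y_k)$. Let $g(\theta)$ be the output of backpropagation with $\phi'(0)=0$, and let $g^{(l)}$ be its component in layer $l$.

A *schedule* is a sequence $h_0,h_1,\ldots\in[b]$. With $P_h$ the projection onto the weights of block $h$, the algorithm is
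$$\theta_{t+1}=\theta_t-\eta_tP_{h_t}\,g(\theta_t). \tag{2}$$
A continuous curve $\theta:[0,T]\to\mathbb R^D$ is a *limit trajectory* if it is the uniform limit of $\tau\mapsto\theta_{\lfloor\tau/\eta\rfloor}$ along some sequence of runs with constant step sizes $\eta\to0$. Limit trajectories are Lipschitz. By the Arzelà–Ascoli theorem, they exist from every initial point for small $T$.

**Patterns.** Freeze every ReLU, on every sample, to be either zero or the identity. Let $Z$ be the finite set of polynomials in $\theta$ that arise as pre-activations of such frozen networks. The *pattern* of $\theta$ is $s(\theta)=(\mathbf 1[z(\theta)>0])_{z\in Z}$. Each $s\in\{0,1\}^Z$ determines the gates, one layer after another, and hence a frozen analytic loss $L_s$ with gradient $g_s$. We have $L(\theta)=L_{s(\theta)}(\theta)$ and $g(\theta)=g_{s(\theta)}(\theta)$. Define
$$\mathcal D(\theta)=\operatorname{conv}\{g_s(\theta): s\text{ occurs in every neighborhood of }\theta\}.$$
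This set contains the Clarke subdifferential of $L$. By *gradient flow* we mean the inclusion $\dot\theta\in-\frac1b\mathcal D(\theta)$ for almost every $\tau$. The factor $1/b$ only rescales time.

**Normality.** A schedule is *fair* if every symbol has limiting frequency $1/b$. It is *normal* if, for every $m$, every word of length $m$ has limiting frequency $b^{-m}$, with overlapping occurrences counted. If the output layer forms a block by itself, the *hidden schedule* is obtained by deleting that block's symbol, and is regarded as a sequence in base $b-1$. Otherwise the hidden schedule is the schedule itself.

### 2.2 Balanced Layers and Balanced Neurons

A schedule *balances layers* if, for every problem, all differences $\|W^{(l)}\|_F^2-\|W^{(l+1)}\|_F^2$ are constant along every limit trajectory. It *balances neurons* if the same holds for all $Q_l[i]$.

**Theorem 2.1** (Balanced layers). *A schedule balances layers if and only if it is fair. A fair schedule also conserves $Q_{N-1}$, the imbalances of the last hidden layer.*

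So two-layer networks need only fairness. Our main result shows that deeper networks are different.

**Theorem 2.2** (Balanced neurons). *Each of the following statements implies the next.*

1. *The schedule is normal.*
2. *For every problem, every limit trajectory is a gradient flow trajectory.*
3. *The schedule balances neurons.*
4. *The schedule is fair and the hidden schedule is normal.*

*In particular, all four are equivalent whenever the output layer is not a block by itself.*

The output layer is special only because no kink lies downstream of it. If a ReLU is also applied to the output, statements 1–3 are equivalent for every partition (Remark C.1).

**Corollary 2.1** (Common schedules). *Let $N\ge3$ and update one layer at a time. No schedule that visits every layer within a bounded number of steps balances neurons. This includes cyclic sweeps and every sequence of reshuffled sweeps. The schedule obtained by concatenating the base-$N$ expansions of $1,2,3,\dots$, with one digit assigned to each layer, does balance neurons.*

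Indeed, bounded waiting times exclude long constant words from the hidden schedule, while the concatenation is normal (Champernowne, 1933). Independent uniform sampling is normal almost surely. It therefore works simultaneously for all problems and initializations, even those chosen after the schedule is revealed.

The proof of $1\Rightarrow2$ uses only that $g$ is analytic on each of finitely many pieces cut out by polynomial tests. It applies unchanged to biases, convolutions, shared weights, Leaky ReLU and max pooling, and to any partition of the parameters.

### 2.3 Proof of Theorem 2.2

The argument concerns the correlation between the current pattern and the block about to be updated. For a pattern $s$ and a block $h$, put
$$\xi^{s,h}_t=\mathbf 1[s(\theta_t)=s]\,\big(\mathbf 1[h_t=h]-\tfrac1b\big).$$
Since $\sum_hP_h=I$,
$$P_{h_t}g(\theta_t)-\tfrac1b\,g(\theta_t)=\sum_{s,h}\xi_t^{s,h}\,P_hg_s(\theta_t). \tag{3}$$

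**Lemma 2.1** (Kinks cannot predict a normal schedule). *Fix a problem, a closed cube $K\subset\mathbb R^D$ and $\mu\ge0$. Consider a sequence of finite runs of (2) inside $K$, with lengths $n_j\to\infty$. Suppose that:*

- *the step sizes of each run satisfy $\eta_{t+1}=\eta_t/(1+\mu\eta_t)$, and the initial step size tends to zero as $j\to\infty$;*
- *for every $m$, the frequency of each word of length $m$ in the schedule of run $j$ tends to $b^{-m}$.*

*Then $\frac1{n_j}\sum_{t<n_j}\xi_t^{s,h}\to0$ for all $s$ and $h$.*

To first order in $\eta$, the updates are translations, and these offer too few prediction rules to beat a random sequence. The difficulty is that a pre-activation can be so close to zero that its sign is decided by terms of arbitrarily high order. Appendix B combines stationarity with the ascending chain condition to show that a bounded order describes all but a small fraction of the signs.

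**Lemma 2.2** (Kinks detect every biased word). *Suppose the schedule is fair and the hidden schedule is not normal. Let $m+1$ be the length of a shortest word that fails to have the correct limiting frequency in the hidden schedule. Then there is a problem with squared loss, $m+1$ samples and widths at most $m+1$, together with a nonempty open set of initializations, such that from each of them some limit trajectory changes some $Q_l[i]$.*

The network in Appendix C has $m$ samples lying at a kink. Their gates form a shift register that recognizes the biased word.

We will repeatedly use summation by parts. For scalars $\xi_t$ with partial sums $S_n=\sum_{t<n}\xi_t$, and vectors $u_t$,
$$\Big\|\sum_{t=n}^{n'-1}\xi_tu_t\Big\|\le\max_{n\le t\le n'}|S_t|\cdot\Big(2\max_{n\le t<n'}\|u_t\|+\sum_{t=n}^{n'-2}\|u_{t+1}-u_t\|\Big). \tag{4}$$

*Proof of Theorem 2.2.* $1\Rightarrow2$. Take runs converging to a limit trajectory on $[0,T]$. They lie in a common cube. Fix $s,h$, and let $S_n$ be the partial sums of $\xi_t^{s,h}$. We claim that $\max_{n\le T/\eta}\eta|S_n|\to0$. Otherwise there are $\eta_j\to0$ and $n_j\le T/\eta_j$ with $\eta_j|S_{n_j}|\ge\epsilon$. Then $n_j\to\infty$ and $|S_{n_j}|/n_j\ge\epsilon/T$, contradicting Lemma 2.1 with $\mu=0$.

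Apply (4) with $u_t=\eta P_hg_s(\theta_t)$. The second factor is $O(\eta)$, because $g_s$ is smooth and there are at most $T/\eta$ steps, each of size $O(\eta)$. By (3),
$$\theta_{n'}-\theta_n=-\frac\eta b\sum_{t=n}^{n'-1}g(\theta_t)+o(1),$$
uniformly in $n\le n'\le T/\eta$.

Let $\tau$ be a time at which the limit is differentiable, and let $\epsilon>0$. Near $\theta(\tau)$, all values of $g$ lie within $\epsilon$ of the compact convex set $\mathcal D(\theta(\tau))$. Hence so do the difference quotients of $-b\theta$ over short intervals at $\tau$. This gives $-b\dot\theta(\tau)\in\mathcal D(\theta(\tau))$.

$2\Rightarrow3$. This is the argument of Du et al. (2018). Each frozen loss $L_s$ is invariant under rescaling a neuron, so $\langle\nabla Q_l[i],g_s\rangle=0$. Thus $\nabla Q_l[i]$ is orthogonal to all of $\mathcal D$.

$3\Rightarrow4$. Balanced neurons give balanced layers, so the schedule is fair by Theorem 2.1. Lemma 2.2 then shows that the hidden schedule is normal. ∎

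## 3 Normal Schedules Find Stationary Points

We now let the step size decrease during a single run. We use harmonic steps, as Du et al. (2018) did for matrix factorization. They suit normality well: a bounded interval of continuous time corresponds to steps $n\le t\le Cn$, and limiting frequencies control windows of this length.

**Theorem 3.1.** *Consider any problem and any normal schedule, and let $\eta_t=c/(t+1)$ with $c>0$. If the iterates of (2) are bounded, then $L(\theta_t)$ converges and every accumulation point $\bar\theta$ satisfies $0\in\mathcal D(\bar\theta)$.*

**Proof sketch of Theorem 3.1.** Lemma 2.1 applies with $\mu=1/c$. It shows that the error (3) averages out on every bounded interval of continuous time. This replaces the martingale estimate in the usual analysis of stochastic subgradient methods. The full proof is in Appendix D.

## 4 Conclusion and Future Work

The two balancing laws of a ReLU network behave differently when layers take turns. The law for layers depends only on how often each block is updated. The law for neurons depends on the frequencies of words of every length. Two questions remain open.

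**A separate linear output layer.** When this layer is its own block, we do not know where the exact criterion lies between statements 1 and 4 of Theorem 2.2. Its updates reach the kinks only at second order in the step size.

**Rates and typical behavior.** Lemma 2.1 is proved by compactness and gives no rate, and Lemma 2.2 constructs a problem adapted to the schedule. It would be useful to bound the drift in terms of word discrepancies, and to determine its size under cyclic training on natural data.

# Appendix

## A Proof of Theorem 2.1

A frozen network is linear in each layer. Hence, for every $l$,
$$\langle W^{(l)},g^{(l)}(\theta)\rangle=\psi(\theta):=\sum_k\langle\nabla\ell(f_\theta(x_k),y_k),f_\theta(x_k)\rangle .$$
Although $g$ is discontinuous, $\psi$ is locally Lipschitz. On bounded runs with $n\le T/\eta$,
$$\|W_n^{(l)}\|_F^2-\|W_0^{(l)}\|_F^2=-2\eta\sum_{t<n}\mathbf 1[l\in B_{h_t}]\,\psi(\theta_t)+O(\eta). \tag{5}$$
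If the schedule is fair, the partial sums of $\mathbf 1[l\in B_{h_t}]-1/b$ are $o(n)$. By (4), replacing the indicator in (5) by $1/b$ costs $o(1)$. The resulting expression does not depend on $l$, so layers are balanced.

For a neuron $i$ in the last hidden layer, let $a_{k,i}$ be its activation on $x_k$. The inner products of its incoming and outgoing weights with their gradients both equal
$$\sum_k\langle\nabla\ell(f_\theta(x_k),y_k),W^{(N)}[:,i]\rangle\,a_{k,i}.$$
This is also locally Lipschitz, and the same argument shows that $Q_{N-1}[i]$ is conserved.

If the schedule is not fair, there are $\gamma>0$ and two blocks whose counts in the first $n$ steps differ by at least $\gamma n$ for infinitely many $n$. Take all widths and initial weights equal to $1$, the single sample $(1,0)$, the loss $\frac12(f-y)^2$, and $\eta=T/n$. Then $\psi=1+O(T)$ during the first $n$ steps. Choose one layer from each of the two blocks. By (5), the difference of their squared norms changes by at least $2\gamma T-O(T^2)-o(1)$. Fix a small $T$ and pass to a convergent subsequence of runs. ∎

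## B Proof of Lemma 2.1

### B.1 A Stationary Limit

Let $\mathcal A=\{0,1\}^Z\times[b]$ and $\mathcal I=\mathbb Z\times Z$. For a run and an index $i=(t,z)\in\mathcal I$, write $Y_i=z(\theta_t)$. The *record* of the run consists of

- the letters $a_t=(s_t,h_t)\in\mathcal A$, where $s_t=s(\theta_t)$;
- the relation $i\preceq i'$, defined by $|Y_i|\le|Y_{i'}|$.

Complete the record arbitrarily at times outside the run. It is then a point of the compact space $\Omega=\mathcal A^{\mathbb Z}\times\{0,1\}^{\mathcal I\times\mathcal I}$. For $i=(t,z)$, let $\sigma_i$ denote the bit $s_t[z]$.

Let $\mathbb P_j$ be the law of the record of run $j$ with the time origin chosen uniformly from $\{0,\dots,n_j-1\}$. Any weak subsequential limit $\mathbb P$ is shift invariant. By the assumption on word frequencies, the $h_t$ are independent and uniform under $\mathbb P$. Fix $s,h$ and abbreviate $\xi_t=\xi_t^{s,h}$. It suffices to prove $\mathbb E\,\xi_0=0$ for every such limit.

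Cylinder sets are both open and closed, and origins near the ends of a run have vanishing probability. Thus every $\omega$ in the support of $\mathbb P$ has the following property.

**(R)** On any finite time window, $\omega$ agrees with the records of actual run segments in $K$ whose step sizes are arbitrarily small.

### B.2 Ideals of Small Pre-activations

Let $\mathcal O$ be the ring of germs along $K\times\{0\}$ of real analytic functions of $(\theta,\eta)$. Frisch (1967, Théorème I.9) proved that the ring of real analytic germs along a compact semianalytic subset of Euclidean space is Noetherian. In particular, $\mathcal O$ is Noetherian.

For a letter $a=(s',h')$, define
$$F_a(\theta,\eta)=\Big(\theta-\eta P_{h'}g_{s'}(\theta),\ \frac{\eta}{1+\mu\eta}\Big).$$
This map fixes $\{\eta=0\}$ pointwise and has an invertible Jacobian there. It is therefore an analytic diffeomorphism between neighborhoods of $K\times\{0\}$. Composition with $F_a$ is an automorphism of $\mathcal O$ that multiplies $\eta$ by a unit.

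Given $\omega\in\Omega$, put
$$\Phi_t=F_{a_{t-1}}\circ\dots\circ F_{a_0}\quad(t\ge0),\qquad \Phi_t=F_{a_t}^{-1}\circ\dots\circ F_{a_{-1}}^{-1}\quad(t<0),$$
and let $p_{(t,z)}=z\circ\Phi_t\in\mathcal O$. Suppose a run segment agrees with $\omega$ on a window containing $0$ and the time of $i$. If its step sizes are small enough, then
$$p_i(\theta_0,\eta_0)=Y_i. \tag{6}$$

Let $\mathcal J_i$ be the ideal generated by $\{p_{i'}:i'\preceq i\}$. Define $c_i$ to be the least $k\ge1$ such that
$$\mathcal J_i\cap\eta^k\mathcal O\subseteq\eta\,\mathcal J_i. \tag{7}$$
The inclusion then holds for all larger $k$ as well.

**Claim B.1.** *Each $c_i$ is a finite random variable, and the law of $c_{(t,z)}$ does not depend on $t$.*

*Proof.* The ideals $\{q:\eta^kq\in\mathcal J_i\}$ increase with $k$, so they stabilize. For large $k$, therefore, $\eta^kq\in\mathcal J_i$ implies $\eta^{k-1}q\in\mathcal J_i$. This gives (7), which is a special case of the Artin–Rees lemma.

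If only generators with times in $[-r,r]$ are used, the resulting number depends on finitely many coordinates of $\omega$. Since $\mathcal O$ is Noetherian, this number equals $c_i$ for all large $r$. So $c_i$ is measurable.

Moving the origin to time $t$ transforms all generators by one automorphism, namely composition with $\Phi_t^{-1}$. This preserves (7). Hence $c_{(t,z)}(\omega)$ equals $c_{(0,z)}$ evaluated at the shifted record, and the claim follows from shift invariance. ∎

### B.3 Signs Are Described at Finite Order

**Claim B.2.** *Let $\omega$ lie in the support of $\mathbb P$. Let $J\subset\mathcal I$ be finite, with $c_i\le k$ for all $i\in J$. Then there is a linear functional $\lambda:\mathcal O\to\mathbb R$, vanishing on $\eta^k\mathcal O$, such that $\sigma_i=\mathbf 1[\lambda(p_i)>0]$ for all $i\in J$.*

*Proof.* It suffices to solve the finite system $(2\sigma_i-1)\lambda(p_i)\ge\sigma_i$, $i\in J$. Suppose it has no solution. By Farkas' lemma, there are $\alpha_i\ge0$ with $\sum_i\alpha_i\sigma_i>0$ and
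$$q:=\sum_{i\in J}\alpha_i(2\sigma_i-1)p_i\in\eta^k\mathcal O.$$
By (R), the relation $\preceq$ is a total preorder on $J$. Choose a largest index $i^*$ among those with $\alpha_i>0$. Then $q\in\mathcal J_{i^*}$, so (7) gives a finite representation
$$q=\eta\sum_{i\preceq i^*}e_ip_i,\qquad e_i\in\mathcal O.$$
This identity holds on a neighborhood of $K\times\{0\}$ on which the $e_i$ are bounded.

Use (R) on a window containing the origin and all indices involved, and evaluate both expressions for $q$ by (6). We obtain
$$\alpha_{i^*}|Y_{i^*}|\le\sum_{i\in J}\alpha_i|Y_i|=q(\theta_0,\eta_0)\le C\eta_0|Y_{i^*}|,$$
where $C$ does not depend on the segment. Some index with $\alpha_i>0$ has $Y_i>0$, so $Y_{i^*}\ne0$. Thus $\alpha_{i^*}\le C\eta_0$ for arbitrarily small $\eta_0$, a contradiction. ∎

Next we count the sign rules of order $k$. Put $\Delta_ap=p\circ F_a-p$. Then
$$\Delta_a(\eta^rp)=\eta^r\big((1+\mu\eta)^{-r}\,p\circ F_a-p\big)\in\eta^{r+1}\mathcal O,$$
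because the bracket vanishes at $\eta=0$. For a word $v=v_1\cdots v_r$ over $\mathcal A$, let $\Delta_v=\Delta_{v_1}\cdots\Delta_{v_r}$. Expanding the product gives, for $t\ge0$,
$$p_{(t,z)}=(\mathrm{id}+\Delta_{a_0})\cdots(\mathrm{id}+\Delta_{a_{t-1}})z\equiv\sum_{|v|<k}\nu_v(a_0\cdots a_{t-1})\,\Delta_vz\pmod{\eta^k\mathcal O}. \tag{8}$$
Here $\nu_v$ counts the occurrences of $v$ as a subsequence, not necessarily consecutive.

Let $M$ be the number of words of length less than $k$. For $t<m$, the vector $\nu=(\nu_v)_v$ lies in the grid $\Gamma=\{0,\dots,m^k\}^M$. By (8), the rule of Claim B.2 has, for each $z$, the form $\nu\mapsto\mathbf 1[\langle\lambda_z,\nu\rangle>0]$ with $\lambda_z\in\mathbb R^M$. This class has VC dimension $M$. By the Sauer–Shelah lemma, it induces at most $(|\Gamma|+1)^M$ functions on $\Gamma$. For fixed $k$, this bound is polynomial in $m$.

### B.4 Finishing the Proof of Lemma 2.1

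Fix $\epsilon>0$. Choose $\delta>0$ so small that, for all $m$, the set $\{0,\dots,m-1\}\times Z$ has at most $e^{\epsilon^2m/4}$ subsets of size at most $\delta m$. By Claim B.1, choose $k$ with $\sum_z\mathbb P(c_{(0,z)}>k)\le\epsilon\delta$. Let $\mathcal G_m$ be the event that at most $\delta m$ indices in $\{0,\dots,m-1\}\times Z$ have $c_i>k$. Markov's inequality gives $\mathbb P(\mathcal G_m)\ge1-\epsilon$.

A *predictor* consists of one threshold function on $\Gamma$ for each $z\in Z$, together with a list of at most $\delta m$ indices $(t,z)$. It produces patterns $\hat s_0,\dots,\hat s_{m-1}$ recursively. The bit $\hat s_t[z]$ is the value of the threshold function for $z$ at $\nu\big((\hat s_0,h_0)\cdots(\hat s_{t-1},h_{t-1})\big)$, flipped if $(t,z)$ is on the list. There are at most $\operatorname{poly}(m)\,e^{\epsilon^2m/4}$ predictors.

Almost surely on $\mathcal G_m$, some predictor reproduces $s_0,\dots,s_{m-1}$. Indeed, apply Claim B.2 to the indices with $c_i\le k$, and list the remaining indices at which the resulting rule is wrong.

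For a fixed predictor, $\hat s_t$ is a function of $h_0,\dots,h_{t-1}$. The variables $\mathbf 1[\hat s_t=s](\mathbf 1[h_t=h]-1/b)$ are therefore martingale differences bounded by $1$. Azuma's inequality and a union bound give
$$\mathbb P\Big(\Big|\frac1m\sum_{t<m}\xi_t\Big|>\epsilon\Big)\le\epsilon+\operatorname{poly}(m)\,e^{\epsilon^2m/4}\cdot2e^{-\epsilon^2m/2}.$$
By stationarity, the average on the left has expectation $\mathbb E\,\xi_0$. Letting $m\to\infty$ yields $|\mathbb E\,\xi_0|\le2\epsilon$. Since $\epsilon$ was arbitrary, $\mathbb E\,\xi_0=0$. ∎

## C Proof of Lemma 2.2

In this appendix, $h_0,h_1,\dots$ is the hidden schedule, and $\theta_t$ is the iterate just before its $t$-th step. The deleted steps, if any, change only $W^{(N)}$. They leave all hidden pre-activations and $Q_1,\dots,Q_{N-2}$ unchanged.

The hidden schedule is fair and not normal. It therefore has at least two symbols, so $N\ge3$, and we have $m\ge1$. All words of length at most $m$ have the correct frequency. It follows that there are a word $\pi=\pi_1\cdots\pi_m$, symbols $h',h''$ and a constant $\gamma>0$ such that
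$$|\#_n(\pi h')-\#_n(\pi h'')|\ge\gamma n\quad\text{for infinitely many }n, \tag{9}$$
where $\#_n$ counts occurrences among the first $n$ symbols. Otherwise all extensions of each word of length $m$ would share its frequency equally.

Put $\beta=\gamma/(12m)$. We will choose, in this order, a small $\kappa>0$, matrices $A_h$, a ball $U$ and a small $T>0$. Finally we take large $n$ satisfying (9) and set $\eta=T/n$.

### C.1 The Network

Index rows, columns and samples by $0,\dots,m$, and let $e_0$ be the coordinate vector with index $0$. For each symbol $h$, define $E_h$ by
$$E_h[0,k]=\kappa^k\big(\mathbf 1[h=\pi_k]+\beta\big)\quad(1\le k\le m),\qquad E_h[k-1,k]=\kappa\,\mathbf 1[h=\pi_k]\quad(2\le k\le m),$$
with all other entries zero. Choose $A_h$ close to $I+E_h$ so that it is invertible, its entries are positive, and $A_h^{-\top}e_0$ has no zero entry. A generic small positive perturbation has these properties.

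Set $v_{N-1}=1$. For $l=N-1,\dots,1$, with $h$ the block containing $l$, define
$$X_{l-1}=\frac{A_h}{\|v_l\|\sqrt{|B_h\setminus\{N\}|}},\qquad v_{l-1}=X_{l-1}^{-\top}e_0.$$
The inputs $x_0,\dots,x_m$ are the columns of $X_0$. The labels are $y_0=2$ and $y_k=-\kappa^k$ for $k\ge1$, and the loss is $\frac12(f-y)^2$. Define the base point $\theta^*$ by
$$W^{(l)}=X_lX_{l-1}^{-1}\quad(l\le N-2),\qquad W^{(N-1)}=e_0^\top X_{N-2}^{-1},\qquad W^{(N)}=1.$$

At $\theta^*$, the activations in layer $l\le N-2$ are the columns of $X_l$, so they are positive. The last hidden layer has a single neuron. Let $z_k(\theta)$ be its pre-activation on $x_k$. Then $z_0(\theta^*)=1$ and $z_k(\theta^*)=0$ for $k\ge1$.

On a small ball $U$ around $\theta^*$, only the gates $\sigma_k=\mathbf 1[z_k>0]$ with $k\ge1$ can change, and $\sigma_0=1$. For $l\le N-1$,
$$g^{(l)}=\sum_{k=0}^m\rho_k\sigma_k\nabla_{W^{(l)}}z_k,\qquad \rho_k(\theta)=W^{(N)}\big(f_\theta(x_k)-y_k\big). \tag{10}$$
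The functions $\rho_k$ are Lipschitz on $U$, with values $\rho^*=(-1,\kappa,\dots,\kappa^m)$ at $\theta^*$. Also
$$\nabla_{W^{(l)}}z_k(\theta^*)=v_l\,X_{l-1}[:,k]^\top.$$
Consequently the Gram matrix of the vectors $P_h\nabla z_k(\theta^*)$ is
$$G_h=\sum_{l\in B_h\setminus\{N\}}\|v_l\|^2X_{l-1}^\top X_{l-1}=A_h^\top A_h.$$

We allow any initialization within distance $T$ of $\theta^*$ that satisfies
$$0\le z_k\le\beta\kappa^kT\qquad(1\le k\le m). \tag{11}$$
This set has nonempty interior, since $W^{(N-1)}\mapsto(z_k)_k$ is an invertible linear map at $\theta^*$. For small $T$, the iterates remain within $O(T)$ of $\theta^*$, and hence in $U$, up to time $3T$. By fairness, $\theta_n$ is reached before that time when $n$ is large.

### C.2 The Gates Form a Shift Register

Write $\sigma_{k,t}=\sigma_k(\theta_t)$ and $\zeta_{k,t}=z_k(\theta_t)/(\eta\kappa^k)$. Define binary inputs
$$u_{1,t}=\mathbf 1[h_t=\pi_1],\qquad u_{k,t}=\mathbf 1[h_t=\pi_k]\,(1-\sigma_{k-1,t})\quad(k\ge2).$$

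**Claim C.1.** *The constants can be chosen so that, for $1\le k\le m$ and $t<n$,*
$$\zeta_{k,t+1}=\zeta_{k,t}+u_{k,t}-\sigma_{k,t}+\beta_{k,t},\qquad0\le\beta_{k,t}\le2\beta. \tag{12}$$

*Proof.* Let $h=h_t$. By (10) and Taylor's formula,
$$\zeta_{k,t+1}-\zeta_{k,t}=\kappa^{-k}G_h[k,0]-\sum_{j=1}^m\kappa^{j-k}G_h[k,j]\,\sigma_{j,t}+O(\operatorname{diam}U+\eta), \tag{13}$$
where the constant in the error depends on $\kappa$ and the matrices $A_h$.

First evaluate the main terms with $I+E_h$ in place of $A_h$. Column $0$ of $E_h$ is zero, so $\kappa^{-k}G_h[k,0]=\mathbf 1[h=\pi_k]+\beta$. For $j,k\ge1$,
$$G_h[k,j]=\mathbf 1[j=k]\big(1+O(\kappa^2)\big)+E_h[j,k]+E_h[k,j]+O(\kappa^{j+k}).$$
Therefore
$$\kappa^{j-k}G_h[k,j]=\mathbf 1[j=k]+\mathbf 1[j=k-1]\,\mathbf 1[h=\pi_k]+O(\kappa^2).$$
The main terms of (13) thus equal $u_{k,t}-\sigma_{k,t}+\beta+O(\kappa^2)$.

Choose $\kappa$ so that this last error is at most $\beta/3$. Then choose $A_h$ close enough to $I+E_h$ that the main terms change by at most $\beta/3$. Finally take $U$ and $\eta$ so small that the error in (13) is at most $\beta/3$. ∎

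**Claim C.2.** *For all large $n$ satisfying (9),*
$$\Big|\sum_{t<n}\sigma_{m,t}\big(\mathbf 1[h_t=h']-\mathbf 1[h_t=h'']\big)\Big|\ge\frac{\gamma n}2.$$

*Proof.* Fix $k$ and drop it from the notation. If $\zeta_t>-1$, then $\zeta_t-\sigma_t>-1$, because $\sigma_t=\mathbf 1[\zeta_t>0]$. By (12), $\zeta_{t+1}>u_t-1$. Condition (11) gives $0\le\zeta_0\le\beta n$. By induction, $\zeta_t>-1$ and $\sigma_{t+1}\ge u_t$ throughout. Summing (12),
$$\sum_{t<n}|\sigma_{t+1}-u_t|=\sum_{t<n}(\sigma_{t+1}-u_t)\le\zeta_0-\zeta_n+2\beta n+1\le3\beta n+2. \tag{14}$$
So each gate copies its input with a delay of one step, apart from rare errors.

Define the error-free register by $r_{0,t}=0$, $r_{k,0}=0$ and $r_{k,t+1}=\mathbf 1[h_t=\pi_k](1-r_{k-1,t})$. Induction on $k$, using (14), gives
$$\sum_{t<n}|\sigma_{m,t}-r_{m,t}|\le3m(\beta n+1)=\frac{\gamma n}4+3m. \tag{15}$$
For $t\ge m$, unrolling the recursion gives
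$$r_{m,t}=\sum_{j=1}^m(-1)^{j-1}\,\mathbf 1[h_{t-j}\cdots h_{t-1}=\pi_{m-j+1}\cdots\pi_m].$$
Multiply by $\mathbf 1[h_t=h']-\mathbf 1[h_t=h'']$ and sum over $t<n$. The terms with $j<m$ contribute $o(n)$, since words of length at most $m$ have the correct frequencies. The term $j=m$ has absolute value at least $\gamma n$, by (9). Combining this with (15) proves the claim. ∎

### C.3 Finishing the Proof of Lemma 2.2

For $l\le N-1$, let
$$R_l=\eta\sum_{t<n}\mathbf 1[l\in B_{h_t}]\,(\rho_k^*\sigma_{k,t})_{k=0}^m\in\mathbb R^{m+1}.$$
This is the total gated residual seen by layer $l$. Choose layers $l'\in B_{h'}$ and $l''\in B_{h''}$, both below $N$. By Claim C.2, the last coordinates of $R_{l'}$ and $R_{l''}$ differ by at least $\kappa^m\gamma T/2$. Hence
$$\max_{l\le N-2}\|R_l-R_{l+1}\|\ge\frac{\kappa^m\gamma T}{2N}. \tag{16}$$

At $\theta^*$ we have $W^{(l)}X_{l-1}=X_l$ and $(W^{(l+1)})^\top v_{l+1}=v_l$ for $l\le N-2$. So for each neuron $i$ of layer $l$,
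$$\big\langle W^{(l)}[i,:],(\nabla_{W^{(l)}}z_k)[i,:]\big\rangle=\big\langle W^{(l+1)}[:,i],(\nabla_{W^{(l+1)}}z_k)[:,i]\big\rangle=v_l[i]\,X_l[i,k].$$
Now sum the changes of $Q_l$ over the run, using (10) and $\|\theta_t-\theta^*\|=O(T)$. This gives
$$Q_l(\theta_n)-Q_l(\theta_0)=-2\operatorname{diag}(v_l)\,X_l\,(R_l-R_{l+1})+O(T^2),$$
with a constant independent of $T$ and $n$. The matrices $\operatorname{diag}(v_l)X_l$ are invertible. By (16), for small $T$,
$$\max_{l\le N-2}\|Q_l(\theta_n)-Q_l(\theta_0)\|\ge c'T,$$
where $c'>0$ does not depend on $n$. Pass to a subsequence along which the runs converge uniformly on $[0,3T]$ and the times at which they reach $\theta_n$ converge. The limit trajectory changes some $Q_l[i]$. ∎

**Remark C.1** (A ReLU at the output). An $N$-layer network with a final ReLU is the $(N+1)$-layer network above with $W^{(N+1)}=1$ held fixed. The proof never requires that weight to move. Every block now contains a layer upstream of the kinks, so no symbol is deleted. Theorem 2.1 and the implications $1\Rightarrow2\Rightarrow3$ keep their proofs. Thus statements 1–3 of Theorem 2.2 are equivalent for every partition in this architecture.

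**Remark C.2** (Separate subgradients for separate layers). For cyclic sweeps we have $m=1$, so the example has two samples, width two and a single kink. The layer components of $\mathcal D$ are then the partial Clarke subdifferentials of $L$. By fairness, the velocity of each layer along a limit trajectory lies in $-\frac1b$ times its own partial subdifferential. Yet some neuron's imbalance changes. The layerwise differential inclusion (5) of Du et al. (2018) must therefore be read with one subgradient selection shared by all layers, as it is in their proof. With independent selections, their neuron law fails from depth three onward.
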